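# Distance to ill-posedness of systems of linear equations and inequalities: How many variables must be adjustable?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider well-posed consistent systems in $\mathbb R^n$ with $m$ linear equations and arbitrarily many linear inequalities, a perturbation being measured by the largest change in a coefficient vector. Without equations, one point solves all the perturbed systems up to any radius below the distance to ill-posedness. With equations the solution has to move. We ask what fraction of that distance survives when the solution is confined to a $k$-dimensional affine subspace, chosen before the perturbation. We reduce the worst-case fraction, exactly and for every norm, to a problem on stochastic matrices of low rank, and we prove that it has order $\sqrt{\ln((k+1)/m)/m}$ in the whole range $m\le k\le 2^m-1$. It equals $1/m$ for $k=m$, it equals $1$ only from $k=2^m-1$ on, and its sharp asymptotics are obtained when $k/m\to\infty$. The worst case is approached in every dimension $n\ge 2^m-1$. When $k\ge m^{1+a}$ for a fixed $a>0$, its order is already reached with $O(km^2)$ variables and inequalities.

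**Key words.** Linear systems, distance to ill-posedness, radius of robust feasibility, adjustable variables, stochastic matrices, sections of the simplex.

**AMS Subject Classification.** 90C31, 90C34, 90C17, 15A39, 52A40.

## 1 Introduction

This paper deals with linear systems, in $\mathbb R^n$, of the form

$$\sigma:=\{a_t'x\ge b_t,\ t\in T;\ \ a_s'x=b_s,\ s\in S\},\tag{1}$$

where $S=\{1,\dots,m\}$, $1\le m\le n$, and $T$ is any index set disjoint from $S$. We write $c_t:=\binom{a_t}{b_t}$ for $t\in T\cup S$. Given a norm on $\mathbb R^{n+1}$, the space $\Omega$ of these systems carries the extended distance $d(\sigma_1,\sigma):=\sup_{t\in T\cup S}\|c_t^1-c_t\|$. The consistent systems form the subset $\Omega_c$, and $\rho(\sigma):=d(\sigma,bd(\Omega_c))$ is the *distance to ill-posedness*, a notion due to Renegar [20].

For inequality systems, $\rho(\sigma)$ is the distance from the origin to the boundary of one convex set [5]. Cánovas, Gómez-Senent and Parra [4] extended this formula to (1). The convex set then becomes a union of $2^m$ convex sets, one for each way of orienting the equations. Our purpose is to determine how far this exponential number can be reduced.

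We formulate the question in terms of solutions. For $\sigma\in int(\Omega_c)$ and an affine subspace $L\subset\mathbb R^n$, let

$$\rho_L(\sigma):=\inf\{d(\sigma_1,\sigma)\mid \sigma_1\text{ has no solution in }L\},\qquad \rho_k(\sigma):=\sup_{\dim L\le k}\rho_L(\sigma).$$

Thus $\rho_0\le\rho_1\le\dots\le\rho_n=\rho$. In suitable coordinates, choosing $L$ means fixing $n-k$ variables in advance and letting the other $k$ adjust to the perturbation. Equivalently, $\rho_k(\sigma)$ is the best radius for rules $x_0+\sum_{i=1}^k\varphi_i(\sigma_1)x_i$ with arbitrary real functions $\varphi_i$. We study the worst-case ratio

$$\kappa(m,k):=\inf\frac{\rho_k(\sigma)}{\rho(\sigma)},\tag{2}$$

where the infimum runs over all $n$, all norms, all $T$ and all $\sigma\in int(\Omega_c)$ with $m$ equations.

The number $\rho_0$ is the radius of robust feasibility (see [12]), and it coincides with $\rho$ when there are no equations. With $m$ equations, the formula of [4] yields one point for each orientation, so that $k=2^m-1$ suffices. We prove that no smaller $k$ does, and that

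$$\kappa(m,k)\asymp\sqrt{\frac1m\ln\frac{k+1}{m}}\qquad(m\le k\le 2^m-1),$$

with absolute constants. Going from $m$ to $2m$ adjustable variables therefore improves the ratio from $1/m$ to order $1/\sqrt m$. Polynomially many variables gain only a further factor of order $\sqrt{\ln m}$, and retaining half of the distance takes $k+1\ge 1.139^m$.

Several lines of work are related to this question. Orienting the equations goes back to Rohn's criterion for interval systems [21]. Fixing some variables and solving for the others is a standard way of verifying feasibility [14]. In adjustable robust optimization [1], worst-case losses are known for particular classes of rules, such as affine [2] and piecewise static ones [9]. Here the functions $\varphi_i$ are unrestricted and may depend on the nominal system. The factor $\sqrt{m/\ln m}$ also governs the containment of a cube in a convex body given by an oracle [8, 15]. Those results count queries, whereas ours count dimensions and involve no model of computation.

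Geometrically, we have to bound the size of a cube contained in the image of a $k$-dimensional section of a simplex, when the simplex is mapped affinely into $[-1,1]^m$. If the section is replaced by a polytope with $N=k+1$ vertices, much is known. For $N\ge2m$, the order $\sqrt{\ln(N/m)/m}$ follows from Spencer's theorem [23] and from results on random polytopes [11, 17]. For $N=m+j\le2m$ and the Euclidean ball in place of the cube, Tikhomirov [24] obtained the order $\sqrt j/m$. A $k$-dimensional section may have arbitrarily many vertices, so these upper bounds do not apply to it. Nor do those of [18], which restrict the dimension of the simplex. The closest bound we know for sections comes from the capacity estimate of Fiorini, Massar, Patra and Tiwary [10], and gives $O(\sqrt{\ln N/m})$. This misses the order when $N=m^{1+o(1)}$, and the constant when $N$ is polynomial in $m$. We close both gaps. For large $N/m$ we adapt the repetition argument of Hopkins, Raghavendra and Shetty [13], and for $N\le 2m$ we use a determinantal argument.

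Section 2 contains the preliminary results. Section 3 states the main result, Theorem 3, and reduces it to a problem on stochastic matrices. Section 4 bounds the rank of these matrices from below, and Section 5 gives the matching constructions. Section 6 provides examples of moderate size.

## 2 Preliminaries

We denote by $\|\cdot\|_*$ the dual norm and by $|\cdot|$ the Euclidean norm. Put $\Gamma:=\{-1,1\}^m$ and $Q:=[-1,1]^m$. For $p\in\mathbb R^\Gamma$, let $u(p):=\sum_{z\in\Gamma}p(z)z$. We shall use the even convex function

$$I(\tau):=\frac{1+\tau}2\ln(1+\tau)+\frac{1-\tau}2\ln(1-\tau),\qquad -1\le\tau\le1.$$

It increases on $[0,1]$, and satisfies $I(1)=\ln2$, $\tau^2/2\le I(\tau)\le\tau^2$, and $I(\tau)\sim\tau^2/2$ as $\tau\to0$.

For $\gamma\in\Gamma$, define

$$H_\gamma:=conv\{c_t,\ t\in T;\ \gamma_sc_s,\ s\in S\}+\mathbb R_+\binom{0_n}{-1}.$$

The set $G$ of [4] is the union of these sets, and the formula obtained there reads as follows.

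**Theorem 1** [4, Theorems 4 and 9] *If $\sigma\in int(\Omega_c)$, then $\rho(\sigma)=\min_{\gamma\in\Gamma}d(0_{n+1},H_\gamma)$.*

The next theorem collects four classical results.

**Theorem 2**

(i) [25] *Every $j$-dimensional linear subspace of $\mathbb R^d$ meets $[-1,1]^d$ in a set of $j$-dimensional volume at least $2^j$.*

(ii) (Blaschke–Santaló; see [22]) *An origin-symmetric convex body $Z\subset\mathbb R^j$ and its polar satisfy $vol(Z)\,vol(Z^\circ)\le vol(B_2^j)^2\le(2\pi e/j)^j$, where $B_2^j$ is the Euclidean unit ball.*

(iii) [16] *If finitely many nonzero vectors $\alpha(z)$ span $\mathbb R^j$, then, after an invertible linear transformation, $\sum_z\alpha(z)\alpha(z)'/|\alpha(z)|$ is the identity matrix.*

(iv) [3] *There is an absolute constant $C_0$ with the following property. For every finitely supported probability measure on $\mathbb R^m$ and every $q\in(0,1/2]$, some set of at most $C_0mq^{-1}\ln(1/q)$ points of the support meets all closed half-spaces of measure at least $q$.*

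**Lemma 1** *Let $r\ge0$, and let $y^\gamma\in\mathbb R^m$, $\gamma\in\Gamma$, satisfy $\gamma_sy^\gamma_s\ge r$ for all $\gamma$ and $s$. Then $rQ\subset conv\{y^\gamma,\ \gamma\in\Gamma\}$.*

**Proof.** Given $\mu\in\mathbb R^m$, choose $\gamma$ with $\gamma_s\mu_s=|\mu_s|$ for all $s$. Then $\mu'y^\gamma\ge r\|\mu\|_1=\max_{y\in rQ}\mu'y$. ■

The following lemma underlies both arguments of Section 4. The case $\ell=1$ is a form of the capacity bound in [10], and the binomial coefficient is familiar from universal portfolios [6].

**Lemma 2** *Let $\mathcal P$ be a nonempty compact set of probability vectors on a finite set $X$, spanning a linear space of dimension at most $N$. Then, for every $\ell\ge1$,*

$$\sum_{(z_1,\dots,z_\ell)\in X^\ell}\ \max_{p\in\mathcal P}\ \prod_{i=1}^\ell p(z_i)\le\binom{N+\ell-1}{\ell}.$$

**Proof.** Let $\ell=1$. Choose a basis $p_1,\dots,p_d\in\mathcal P$ of the span whose determinant has maximal absolute value. By Cramer's rule, every $p\in\mathcal P$ has coordinates in $[-1,1]$ in this basis. Hence $p\le p_1+\dots+p_d$, and the sum is at most $d\le N$. For general $\ell$, apply this case to the probability vectors $p^{\otimes\ell}$. They are symmetric tensors over the span of $\mathcal P$, so they span a space of dimension at most $\binom{N+\ell-1}{\ell}$. ■

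## 3 Stability on affine subspaces

For $\tau\in[0,1]$, a *$\tau$-kernel* is a $\Gamma\times\Gamma$ matrix whose rows $p_\gamma$ are probability vectors such that

$$u(p_\gamma)=\tau\gamma\quad\text{for all }\gamma\in\Gamma.$$

For $N\ge1$, let $\tau^*(m,N)$ be the largest $\tau$ for which there is a $\tau$-kernel of rank at most $N$. The maximum exists by compactness, since the uniform matrix is a $0$-kernel of rank one.

We gather the main results in one theorem, whose ingredients are proved in the rest of this section and in Sections 4 and 5.

**Theorem 3** *Let $m\ge1$, $k\ge0$ and $\lambda:=\ln((k+1)/m)$. The following statements hold:*

(i) *$\kappa(m,k)=\tau^*(m,k+1)$. The infimum (2) does not change if we fix any $n\ge2^m-1$ and any norm, and admit only systems with $n+1$ inequalities.*

(ii) *$\kappa(m,k)=0$ for $k<m$, and $\kappa(m,k)=1$ for $k\ge2^m-1$. Moreover,*

$$\kappa(m,m)=\frac1m,\qquad\kappa(m,2^m-2)=1-\frac1m.$$

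(iii) *There are absolute constants $c,C>0$ such that, whenever $m\le k\le2^m-1$,*

$$c\sqrt{\lambda/m}\le\kappa(m,k)\le C\sqrt{\lambda/m}.$$

(iv) *For every $\varepsilon>0$ there is $\lambda_\varepsilon$ such that, whenever $k\le2^m-1$ and $\lambda\ge\lambda_\varepsilon$,*

$$(1-\varepsilon)\lambda\le m\,I(\kappa(m,k))\le(1+\varepsilon)\lambda.$$

**Proof.** Statement (i) gathers Theorems 4 and 5, (ii) is Proposition 2, and (iv) gathers Theorem 6(iii) and Proposition 4.

For (iii), put $N=k+1$ and $j=N-m$. If $N\le2m$, then $(\ln2)j/m\le\lambda\le j/m$, and we apply Theorem 7 and Proposition 3. Suppose $N\ge2m$. Since $\lambda\ge\ln2$, Theorem 6(ii) gives the upper bound. If $\lambda\ge\lambda_{1/2}$, then (iv) and $I(\tau)\le\tau^2$ give $\kappa(m,k)^2\ge\lambda/(2m)$. Otherwise $\lambda$ is bounded, and Proposition 3 gives $\kappa(m,k)\ge\tau^*(m,2m)\ge1/(9\sqrt m)$. ■

For instance, $\kappa(m,m+j)\asymp\sqrt{j+1}/m$ for $0\le j<m$. For fixed $a>1$ we obtain $\kappa(m,\lfloor m^a\rfloor)\sim\sqrt{2(a-1)\ln m/m}$ as $m\to\infty$.

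**Corollary 1** *Fix $\tau\in(0,1]$, and let $k_m$ be the least $k$ with $\kappa(m,k)\ge\tau$. Then $k_m+1\ge e^{mI(\tau)}$ for every $m$, and $m^{-1}\ln k_m\to I(\tau)$.*

**Proof.** The inequality comes from Theorem 6(i). For $\tau=1$ the limit follows from Theorem 3(ii). For $\tau<1$, apply Theorem 3(iv) with small $\varepsilon$ and $k+1=\lceil me^{mI(\tau)/(1-\varepsilon)}\rceil$, which is at most $2^m$ for large $m$. ■

### 3.1 Subspaces obtained from kernels

**Lemma 3** *Let $r\ge0$. Suppose that the vectors $w_\gamma\in\mathbb R^{n+1}$, $\gamma\in\Gamma$, have negative last coordinate and satisfy*

$$c_t'w_\gamma\ge r\|w_\gamma\|_*\quad(t\in T),\qquad\gamma_sc_s'w_\gamma\ge r\|w_\gamma\|_*\quad(s\in S).$$

*Let $V$ be their linear span. Then $L:=\{x\mid\binom{x}{-1}\in V\}$ has dimension $\dim V-1$, and every $\sigma_1$ with $d(\sigma_1,\sigma)\le r$ has a solution in $L$.*

**Proof.** The dimension is clear. For such a $\sigma_1$ we have $(c^1_t)'w_\gamma\ge0$ and $\gamma_s(c^1_s)'w_\gamma\ge0$. By Lemma 1 with radius zero, some convex combination $w$ of the $w_\gamma$ satisfies $(c_s^1)'w=0$ for all $s\in S$. It also satisfies $(c^1_t)'w\ge0$ for all $t\in T$. Rescaling $w$ so that its last coordinate is $-1$ gives the solution. ■

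**Theorem 4** *Every $\sigma\in int(\Omega_c)$ satisfies $\rho_k(\sigma)\ge\tau^*(m,k+1)\,\rho(\sigma)$.*

**Proof.** Fix $0<r<\rho(\sigma)$ and consider the convex set

$$D:=\{w\in\mathbb R^{n+1}\mid w_{n+1}<0,\ \|w\|_*\le1,\ c_t'w\ge r\text{ for all }t\in T\}.$$

Let $\gamma\in\Gamma$. By Theorem 1 and separation, there is $v$ with $\|v\|_*=1$ and $v'h\ge\rho(\sigma)$ for all $h\in H_\gamma$. In particular $v_{n+1}\le0$. Add to $v$ a small positive multiple of $\binom{\bar x}{-1}$, where $\bar x$ solves $\sigma$, and normalize. This produces $w\in D$ with $\gamma_sc_s'w\ge r$ for all $s$.

By Lemma 1, the image of $D$ under $w\mapsto(c_s'w)_{s\in S}$ therefore contains $rQ$. For each $z\in\Gamma$, choose $v_z\in D$ whose image is $rz$. Take a $\tau$-kernel of rank at most $k+1$, and put

$$w_\gamma:=\sum_{z\in\Gamma}p_\gamma(z)v_z\in D.$$

These vectors span a space of dimension at most $k+1$, and $\gamma_sc_s'w_\gamma=\tau r$. Lemma 3 gives $\rho_k(\sigma)\ge\tau r$. Now let $r$ tend to $\rho(\sigma)$. ■

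### 3.2 Extremal systems

Let $K=\{\xi\in\mathbb R^n\mid g_t'\xi\ge h_t,\ t\in T\}$ be bounded, with $T$ finite, and suppose that some point satisfies all these inequalities strictly. Let $B(\xi)=(a_s'\xi-b_s)_{s\in S}$ be an affine map with $Q\subset B(K)$. Define

$$\tau_k(K,B):=\sup\{\tau\ge0\mid\tau Q\subset B(K\cap L)\text{ for some affine }L\text{ with }\dim L\le k\},$$

and, for $\varepsilon>0$,

$$\sigma_\varepsilon:=\{\varepsilon^{-1}g_t'x\ge h_t,\ t\in T;\ \ a_s'x=\varepsilon b_s,\ s\in S\}.\tag{3}$$

**Proposition 1** *For every norm, $\sigma_\varepsilon\in int(\Omega_c)$ when $\varepsilon$ is small enough, and*

$$\limsup_{\varepsilon\downarrow0}\frac{\rho_k(\sigma_\varepsilon)}{\rho(\sigma_\varepsilon)}\le\tau_k(K,B).$$

**Proof.** Let $\beta:=\|\binom{0_n}{-1}\|_*$, and choose $\delta$ with $\|\delta\|=1$ and $\delta'\binom{0_n}{-1}=\beta$. Since $K$ is bounded, there is $R$ such that

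$$\beta-R\varepsilon\le\delta'\binom{\varepsilon\xi}{-1}\le\left\|\binom{\varepsilon\xi}{-1}\right\|_*\le\beta+R\varepsilon\qquad(\xi\in K).$$

We assume $R\varepsilon<\beta$. At $x=\varepsilon\xi$, the residuals of $\sigma_\varepsilon$ are $g_t'\xi-h_t$ and $\varepsilon B_s(\xi)$.

Fix $\tau\in(0,1)$. By moving a preimage of $\gamma$ slightly towards a strictly feasible point, we obtain $\xi_\gamma\in K$ that satisfies all the inequalities strictly and has $\gamma_sB_s(\xi_\gamma)\ge\tau$ for all $s$. For small $\varepsilon$, Lemma 3 applies to $w_\gamma=\binom{\varepsilon\xi_\gamma}{-1}$ and gives

$$\rho(\sigma_\varepsilon)\ge\frac{\varepsilon\tau}{\beta+R\varepsilon}.\tag{4}$$

Next let $\dim L\le k$ and $0<r<\rho_L(\sigma_\varepsilon)$. Given $\gamma$, subtract $r\gamma_s\delta$ from the coefficient vector of the $s$-th equation, for each $s$. The new system has a solution $\varepsilon\xi\in L$. Then $\xi\in K$ and

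$$\varepsilon\gamma_sB_s(\xi)=r\delta'\binom{\varepsilon\xi}{-1}\ge r(\beta-R\varepsilon)\qquad(s\in S).$$

By Lemma 1, $B(K\cap\varepsilon^{-1}L)$ contains $\varepsilon^{-1}r(\beta-R\varepsilon)Q$. Hence $\rho_k(\sigma_\varepsilon)\le\varepsilon\,\tau_k(K,B)/(\beta-R\varepsilon)$. Divide by (4), and let $\varepsilon\to0$ and then $\tau\to1$. ■

**Theorem 5** *Fix $n\ge2^m-1$ and a norm on $\mathbb R^{n+1}$. There are systems $\sigma_\varepsilon\in int(\Omega_c)$, with $m$ equations and $n+1$ inequalities, such that*

$$\lim_{\varepsilon\downarrow0}\frac{\rho_k(\sigma_\varepsilon)}{\rho(\sigma_\varepsilon)}=\tau^*(m,k+1)\quad\text{for every }k\ge0.$$

**Proof.** Let $K$ be an $n$-dimensional simplex. Label its vertices with elements of $\Gamma$, using each label at least once. Let $\Pi:\mathbb R^n\to\mathbb R^\Gamma$ be the affine map that sends each vertex to the unit vector of its label, and put $B:=u\circ\Pi$. Then $B(K)=Q$.

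Suppose that $\tau Q\subset B(K\cap L)$ and $\dim L\le k$. Choose $\xi_\gamma\in K\cap L$ with $B(\xi_\gamma)=\tau\gamma$. The vectors $\Pi(\xi_\gamma)$ are the rows of a $\tau$-kernel. They lie in the affine space $\Pi(L)$, so this kernel has rank at most $k+1$. Thus $\tau_k(K,B)\le\tau^*(m,k+1)$, and Proposition 1 and Theorem 4 finish the proof. ■

**Example 1** For $m=2$, take the tetrahedron with vertices $(\gamma_1,\gamma_2,\gamma_1\gamma_2)'$, $\gamma\in\Gamma$. Then (3) is the system, in $\mathbb R^3$,

$$\{\varepsilon^{-1}(\gamma_1x_1+\gamma_2x_2+\gamma_1\gamma_2x_3)\ge-1,\ \gamma\in\Gamma;\ \ x_1=0,\ x_2=0\}.$$

The plane $\xi_3=0$ cuts the tetrahedron in the square $|\xi_1|+|\xi_2|\le1$, which contains $Q/2$. By Theorem 3(ii), no plane does better. So two adjustable variables retain only half of the distance to ill-posedness as $\varepsilon\to0$.

## 4 The rank of a kernel

Given a $\tau$-kernel with $\tau>0$, let $V\subset\mathbb R^\Gamma$ be its row space, and let $W:=V\cap\ker u$. The map $u$ sends $V$ onto $\mathbb R^m$, so we may choose $f_1,\dots,f_m\in V$ such that $u(f_s)$ is the $s$-th unit vector. Then

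$$p_\gamma-\tau\sum_{s\in S}\gamma_sf_s\in W\qquad(\gamma\in\Gamma).\tag{5}$$

The average $p_0$ of the rows is a probability vector in $W$. Hence the rank is $m+\dim W\ge m+1$.

**Proposition 2** *We have $\tau^*(m,N)=0$ for $N\le m$ and $\tau^*(m,N)=1$ for $N\ge2^m$. Moreover, $\tau^*(m,m+1)=1/m$ and $\tau^*(m,2^m-1)=1-1/m$.*

**Proof.** The first value has just been established, and the identity matrix gives the second.

The matrix $p_\gamma(z)=2^{-m}(1+\gamma'z/m)$ is a $(1/m)$-kernel of rank $m+1$. Conversely, if $\tau>0$ and the rank is $m+1$, then $W=\mathbb Rp_0$. Subtracting multiples of $p_0$, we may assume that the entries of each $f_s$ add up to zero. Now (5) reads $p_\gamma=p_0+\tau\sum_s\gamma_sf_s$. Nonnegativity for all $\gamma$ means that $\tau\sum_s|f_s(z)|\le p_0(z)$ for all $z$. Therefore

$$\tau m=\tau\sum_s\sum_zz_sf_s(z)\le1.$$

Finally, consider the matrix that keeps $\gamma$ with probability $1/2$ and otherwise flips one uniformly chosen coordinate. It is a $(1-1/m)$-kernel, and it is singular because it annihilates $z\mapsto\prod_sz_s$. In any $\tau$-kernel, the expected number of flipped coordinates is $m(1-\tau)/2$. If $\tau>1-1/m$, this forces $p_\gamma(\gamma)>1/2$ for all $\gamma$. The matrix is then strictly diagonally dominant, hence nonsingular. ■

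### 4.1 Large values of $N/m$

Part (i) of the next theorem combines the bound of [10] with the rate-distortion inequality for binary sources (see [7]). The other two parts use repeated samples, as in [13, Lemma 1.9]. There the number of possible messages is bounded. Here only the rank is, and Lemma 2 replaces the count of histograms.

**Theorem 6** *Let $N\ge m$, $\tau:=\tau^*(m,N)$ and $\lambda:=\ln(N/m)$. Then:*

(i) $mI(\tau)\le\ln N$;

(ii) $m\tau^2\le80+12\lambda$;

(iii) *$mI(\tau)\le(1+o(1))\lambda$ as $\lambda\to\infty$, uniformly in $m$.*

**Proof.** Take a $\tau$-kernel of rank at most $N$. Let $Y$ be uniform on $\Gamma$. Given $Y$, let $Z=(Z^1,\dots,Z^\ell)$ consist of independent samples from $p_Y$. Denote by $MI$ the mutual information of $Y$ and $Z$, in natural units.

Let $q$ be the probability vector on $\Gamma^\ell$ proportional to $\max_\gamma p_\gamma^{\otimes\ell}$. Nonnegativity of relative entropy and Lemma 2 give

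$$MI\le\mathbb E\ln\frac{p_Y^{\otimes\ell}(Z)}{q(Z)}\le\ln\binom{N+\ell-1}{\ell}.\tag{6}$$

Put $M_s:=\mathbb E[Y_s\mid Z]$. The conditional entropy of $Y_s$ given $Z$ is $\ln2-\mathbb EI(M_s)$. Subadditivity of entropy gives

$$MI\ge\sum_{s\in S}\mathbb EI(M_s).\tag{7}$$

If $\ell=1$, then $\mathbb E|M_s|\ge\mathbb E[M_sZ_s^1]=\mathbb E[Y_sZ^1_s]=\tau$. Now (i) follows from (6), (7) and Jensen's inequality.

For general $\ell$, let $R_s:=\sum_{i=1}^\ell Z_s^i$. Then $\mathbb E[M_sR_s]=\ell\tau$ and $\mathbb ER_s^2=\ell+\ell(\ell-1)\tau^2$. By the Cauchy–Schwarz inequality, $\mathbb EM_s^2\ge\ell\tau^2/(1+\ell\tau^2)$. Write $t:=m\tau^2$. Using $I(M_s)\ge M_s^2/2$ and $\binom{N+\ell-1}{\ell}\le(e(N+\ell)/\ell)^\ell$, we obtain

$$\frac{t}{2(1+\ell\tau^2)}\le1+\ln\left(1+\frac N\ell\right).$$

If $t\ge1$, the choice $\ell=\lceil m/t^2\rceil$ yields

$$t\le2\left(1+\frac1t+\tau^2\right)(2+\lambda+2\ln t).\tag{8}$$

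Hence $t\le12+6\lambda+12\ln t$. Since $12\ln t\le t/2+27$, this proves (ii), which is trivial for $t<1$.

For (iii) we distinguish two cases.

Case 1: $\lambda\ge\sqrt m$. Then (i) gives $mI(\tau)\le\lambda+\ln m\le\lambda+2\ln\lambda$.

Case 2: $\lambda<\sqrt m$. If $t<\lambda$, then $mI(\tau)\le t<\lambda$. Otherwise $t\to\infty$, while (ii) shows that $\tau\to0$ and $\ln t=o(\lambda)$. So (8) gives $t\le(2+o(1))\lambda$, and $mI(\tau)=(1+o(1))t/2$. ■

### 4.2 The case $N\le2m$

In this range Theorem 6 gives only $\tau=O(1/\sqrt m)$. To obtain the correct order, we estimate one sum of determinants from below and from above.

**Theorem 7** *If $1\le j\le m$, then $\tau^*(m,m+j)\le1200\sqrt j/m$.*

**Proof.** The bound increases with $j$, so it suffices to consider a $\tau$-kernel with $\tau>0$ and rank exactly $m+j$. Then $\dim W=j$.

Let $X\subset\Gamma$ be the support of $p_0$. All elements of $V$ vanish outside $X$, and we regard them as vectors in $\mathbb R^X$. For a basis $w_1,\dots,w_j$ of $W$, put $\alpha(z):=(w_1(z),\dots,w_j(z))'$. These vectors span $\mathbb R^j$, and they are nonzero because $p_0\in W$. By Theorem 2(iii), we may choose the basis so that

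$$\sum_{z\in X}\frac{\alpha(z)\alpha(z)'}{|\alpha(z)|}=\mathrm{Id}_j.\tag{9}$$

Taking traces shows that $\nu(z):=|\alpha(z)|/j$ is a probability vector on $X$.

For $J\subset S$ with $|J|=j$, let $\Phi_J$ be the $|X|\times2j$ matrix with columns $f_s$ ($s\in J$) and $w_1,\dots,w_j$. For $A\subset X$ with $|A|=2j$, let $\Phi_{A,J}$ be its submatrix with rows in $A$. Put

$$D(A):=\sum_{|J|=j}|\det\Phi_{A,J}|.$$

*Step 1: a lower bound for $\sum_AD(A)$.* Let $\Psi_J$ be the $|X|\times2j$ matrix whose row indexed by $z$ is

$$\left((z_s)_{s\in J},\ \sqrt j\,\alpha(z)'/|\alpha(z)|\right).$$

By the choice of the $f_s$, the inclusion $W\subset\ker u$ and (9), the matrix $\Psi_J'\Phi_J$ is block triangular with diagonal blocks $\mathrm{Id}_j$ and $\sqrt j\,\mathrm{Id}_j$. Its determinant is $j^{j/2}$.

Each row of $\Psi_J$ has length $\sqrt{2j}$. By Hadamard's inequality, its minors of order $2j$ are at most $(2j)^j$ in absolute value. The Cauchy–Binet formula then gives $\sum_A|\det\Phi_{A,J}|\ge j^{j/2}(2j)^{-j}$. Summing over $J$,

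$$\sum_AD(A)\ge\binom mj\frac{j^{j/2}}{(2j)^j}\ge\left(\frac{m}{2j^{3/2}}\right)^j.\tag{10}$$

*Step 2: weights on $A$.* Let $\mathcal P$ be the convex hull of $\nu$ and of the probability vectors in $W$. It is compact and spans a space of dimension at most $j+1$. Put

$$M(A):=\max_{p\in\mathcal P}\prod_{z\in A}p(z)>0.$$

Each $A$ can be ordered in $(2j)!$ ways, so Lemma 2 gives

$$\sum_AM(A)\le\frac1{(2j)!}\binom{3j}{2j}.\tag{11}$$

Fix $A$, let $\hat p$ attain $M(A)$, and define $\omega_z:=1/(2j\,\hat p(z))$ for $z\in A$. Then $\prod_{z\in A}\omega_z=(2j)^{-2j}/M(A)$. The first-order optimality condition for $\sum_{z\in A}\ln p(z)$ at $\hat p$ says that

$$\sum_{z\in A}\omega_zp(z)\le1\quad\text{for all }p\in\mathcal P.\tag{12}$$

For $f\in V$, write $\tilde f:=(\omega_zf(z))_{z\in A}$. Let $E\subset\mathbb R^A$ be the orthogonal complement of $\tilde w_1,\dots,\tilde w_j$. We claim that

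$$\tau\sum_{s\in S}|g'\tilde f_s|\le1\quad\text{for all }g\in E\cap[-1,1]^A.\tag{13}$$

Indeed, choose $\gamma$ with $\gamma_s\,g'\tilde f_s=|g'\tilde f_s|$ for all $s$. By (5), applied to $\gamma$ and to $-\gamma$, the left-hand side of (13) equals

$$\tfrac12\,g'(\tilde p_\gamma-\tilde p_{-\gamma})\le\sum_{z\in A}\omega_z\frac{p_\gamma(z)+p_{-\gamma}(z)}2.$$

The probability vector $(p_\gamma+p_{-\gamma})/2$ lies in $W$, so (12) proves the claim.

*Step 3: an upper bound for $D(A)$.* Let $\widetilde W$ be the $2j\times j$ matrix with columns $\tilde w_1,\dots,\tilde w_j$. If its rank is less than $j$, then $D(A)=0$. Otherwise $\dim E=j$. Let $t_s$ be the orthogonal projection of $\tilde f_s$ onto $E$. Multiplying the row $z$ of each $\Phi_{A,J}$ by $\omega_z$, we obtain

$$D(A)\prod_{z\in A}\omega_z=\sqrt{\det(\widetilde W'\widetilde W)}\ \sum_{|J|=j}|\det(t_s)_{s\in J}|,\tag{14}$$

where the last determinants are taken in an orthonormal basis of $E$.

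The rows of $\widetilde W$ have lengths $j\omega_z\nu(z)$, whose sum is at most $j$ by (12). By the Cauchy–Binet formula and Hadamard's inequality,

$$\sqrt{\det(\widetilde W'\widetilde W)}\le\sum_{A_1\subset A,\ |A_1|=j}\ \prod_{z\in A_1}j\omega_z\nu(z)\le\frac{j^j}{j!}\le e^j.$$

The sum in (14) equals $2^{-j}vol(Z)$, where $Z:=\sum_s[-t_s,t_s]\subset E$ is a zonotope (see [22]). We may assume that $vol(Z)>0$. By (13), the polar of $Z$ in $E$ contains $\tau(E\cap[-1,1]^A)$, whose volume is at least $(2\tau)^j$ by Theorem 2(i). Theorem 2(ii) now gives $2^{-j}vol(Z)\le(\pi e/(2j\tau))^j$. Therefore

$$D(A)\le(2j)^{2j}M(A)\left(\frac{\pi e^2}{2j\tau}\right)^j.$$

*Step 4: conclusion.* Sum the last inequality over $A$. Using (11), $(2j)^{2j}/(2j)!\le e^{2j}$ and $\binom{3j}{2j}\le(27/4)^j$, we get

$$\sum_AD(A)\le\left(\frac{27\pi e^4}{8j\tau}\right)^j.$$

Comparison with (10) gives $\tau\le\frac{27}4\pi e^4\sqrt j/m<1200\sqrt j/m$. ■

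## 5 Kernels of low rank

The matching kernels come from polytopes with few vertices, through the following observation.

**Lemma 4** *If the convex hull of at most $N$ points of $Q$ contains $\tau Q$, then $\tau^*(m,N)\ge\tau$.*

**Proof.** Write each of the points as $u(q_i)$, with $q_i$ a probability vector on $\Gamma$. Each $\tau\gamma$ is then the image under $u$ of a convex combination $p_\gamma$ of the $q_i$. ■

The first construction places simplices in orthogonal subspaces, as is customary for the Euclidean ball (compare [24]). A basis with small entries keeps their vertices in the cube.

**Proposition 3** *If $1\le j\le m$, then $\tau^*(m,m+j)\ge\sqrt j/(9m)$.*

**Proof.** The vectors $v_1,\dots,v_m$ with coordinates

$$(v_i)_s:=\frac{\cos(2\pi is/m)+\sin(2\pi is/m)}{\sqrt2}$$

lie in $Q$, are pairwise orthogonal, and satisfy $|v_i|^2=m/2$. Split the indices into $j$ nonempty blocks $J$, each of size at most $2m/j$. For each block, put $v_J:=-|J|^{-1}\sum_{i\in J}v_i\in Q$. The convex hull of these $m+j$ points contains the origin.

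Let $\tau=\sqrt j/(9m)$ and $y=\sum_iy_iv_i\in\tau Q$, so that $\sum_iy_i^2\le2\tau^2$. With $r_J:=(\sum_{i\in J}y_i^2)^{1/2}$, we have

$$y=\sum_J\Big(\sum_{i\in J}(y_i+r_J)v_i+|J|\,r_Jv_J\Big).$$

The coefficients are nonnegative, and their sum is at most

$$3\sum_J|J|\,r_J\le\frac{6m}{j}\sqrt j\,\sqrt2\,\tau<1.$$

Hence $y$ belongs to the convex hull, and Lemma 4 applies. ■

The second construction uses the net theorem, as Naszódi does in [19], together with a change of measure.

**Proposition 4** *For each $\varepsilon\in(0,1)$ there is $\lambda_\varepsilon$ such that $mI(\tau^*(m,N))\ge(1-\varepsilon)\lambda$ whenever $N\le2^m$ and $\lambda:=\ln(N/m)\ge\lambda_\varepsilon$.*

**Proof.** Define $\tau>0$ by $mI(\tau)=(1-\varepsilon)\lambda$. Since $\lambda\le m\ln2$, the number $\tau$ is bounded away from $1$ in terms of $\varepsilon$ alone. Put $v:=1-\tau^2$. We claim that, for every $\mu\ne0_m$, the half-space $\{z\mid\mu'z\ge\tau\|\mu\|_1\}$ has uniform measure on $\Gamma$ at least

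$$q:=\frac v{56}\exp\left(-mI(\tau)-8\sqrt m\,\operatorname{artanh}\tau\right).$$

By symmetry we may assume $\mu\ge0_m$. Let $Z$ have independent $\pm1$ coordinates of mean $\tau$, and put $U:=\mu'Z-\tau\|\mu\|_1$. Then $\mathbb EU=0$, $\mathbb EU^2=v|\mu|^2$, and

$$\mathbb EU^4\le3(\mathbb EU^2)^2+4v\sum_s\mu_s^4\le\frac7v(\mathbb EU^2)^2.$$

We have $\mathbb E|U|=2\,\mathbb E\max\{U,0\}\le2(\mathbb EU^2\,\mathbb P(U>0))^{1/2}$, and Hölder's inequality gives $(\mathbb EU^2)^3\le(\mathbb E|U|)^2\,\mathbb EU^4$. It follows that $\mathbb P(U>0)\ge v/28$.

The law of $Z$ has density $e^{\Lambda}$ with respect to the uniform measure, where $\Lambda(z):=\sum_s\ln(1+\tau z_s)$. The variable $\Lambda(Z)$ has mean $mI(\tau)$ and variance $mv(\operatorname{artanh}\tau)^2$. By Chebyshev's inequality, it exceeds $mI(\tau)+8\sqrt m\operatorname{artanh}\tau$ with probability at most $v/64$. So, with probability at least $v/56$, it does not exceed this value and $U>0$. Changing back to the uniform measure proves the claim.

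By Theorem 2(iv), some $N_1\le C_0mq^{-1}\ln(1/q)$ points of $\Gamma$ meet all these half-spaces. Their convex hull contains $\tau Q$. Since $\sqrt m\,\tau\le\sqrt{2\lambda}$ and $\tau$ is bounded away from $1$,

$$\ln(1/q)\le(1-\varepsilon)\lambda+C_\varepsilon(1+\sqrt\lambda),$$

where $C_\varepsilon$ depends only on $\varepsilon$. Hence $N_1\le me^\lambda=N$ for large $\lambda$, and Lemma 4 applies. ■

## 6 Systems of moderate size

The systems of Theorem 5 have at least $2^m-1$ variables. Unless $k$ is close to $m$, a number polynomial in $k$ and $m$ is enough to produce a loss of the same order.

**Theorem 8** *Let $k\ge m$, and let $\tau\in(0,1]$ satisfy $mI(\tau)\ge\ln((k+1)m)$. Put $M:=(k+1)m^2$ and $n:=m+M-1$. For every norm on $\mathbb R^{n+1}$ there is $\sigma\in int(\Omega_c)$, with $m$ equations and $2m+2M$ inequalities, such that*

$$\rho_k(\sigma)\le\left(\tau+\frac4m\right)\rho(\sigma).$$

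**Proof.** Choose $y_1,\dots,y_M$ independently and uniformly in $\Gamma$. For $\gamma\in\Gamma$, let $N_\gamma$ be the number of indices $i$ with $y_i'\gamma\ge\tau m$. Chernoff's bound gives $\mathbb EN_\gamma\le Me^{-mI(\tau)}\le m$. Therefore

$$\mathbb P(N_\gamma\ge3m)\le27^{-m}\,\mathbb E\,3^{N_\gamma}\le(e^2/27)^m<2^{-m}.$$

So we may fix the $y_i$ in such a way that $N_\gamma<3m$ for all $\gamma$.

Let $K$ consist of the pairs $(\xi,p)$ such that $\xi\in Q$, $p$ is a probability vector on $\{1,\dots,M\}$, and

$$y_i'\xi/m\le\tau+3m\,p_i\qquad(i=1,\dots,M).$$

After eliminating $p_M$, this is a polytope in $\mathbb R^n$ given by $2m+2M$ inequalities. They hold strictly for $\xi=0_m$ and uniform $p$. Put $B(\xi,p):=\xi$. For $\gamma\in\Gamma$, the positive parts of the numbers $y_i'\gamma/m-\tau$ add up to at most $3m$, so $\gamma\in B(K)$. Hence $B(K)=Q$.

Suppose that $\tau_1Q\subset B(K\cap L)$ and $\dim L\le k$. The vectors $p$ occurring in $K\cap L$ span a space of dimension at most $k+1$. By Lemma 2 with $\ell=1$, some index $i$ satisfies $p_i\le(k+1)/M=1/m^2$ throughout $K\cap L$. Taking $\xi=\tau_1y_i$ gives $\tau_1\le\tau+3/m$. Thus $\tau_k(K,B)\le\tau+3/m$, and Proposition 1 provides $\sigma$. ■

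Take $\tau=\sqrt{2\ln((k+1)m)/m}$; if this exceeds $1$, the resulting bound is trivial because $\rho_k\le\rho$. When $k\ge m^{1+a}$, we have $\ln((k+1)m)\le(1+2/a)\ln((k+1)/m)$. So Theorem 8 attains the order in Theorem 3(iii), up to a factor depending only on $a$.

**Remark 1** These are worst-case statements. The systems (3) have a small distance to ill-posedness compared with their coefficients, and we make no claim about well-conditioned ones. For a prescribed dimension $n<2^m-1$, Theorem 4 remains valid, but we have not determined the exact worst ratio. No attempt was made to optimize the constants in Theorem 3(iii).

## References

[1] Ben-Tal, A., Goryashko, A., Guslitzer, E., Nemirovski, A. (2004): Adjustable robust solutions of uncertain linear programs, Math. Program. **99**, 351-376.

[2] Bertsimas, D., Goyal, V. (2012): On the power and limitations of affine policies in two-stage adaptive optimization, Math. Program. **134**, 491-531.

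[3] Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K. (1989): Learnability and the Vapnik-Chervonenkis dimension, J. ACM **36**, 929-965.

[4] Cánovas, M.J., Gómez-Senent, F.J., Parra, J. (2005): Stability of systems of linear equations and inequalities: Distance to ill-posedness and metric regularity, Report I-2005-11, Centro de Investigación Operativa, Universidad Miguel Hernández de Elche.

[5] Cánovas, M.J., López, M.A., Parra, J., Toledo, F.J. (2005): Distance to ill-posedness and the consistency value of linear semi-infinite inequality systems, Math. Program. **103**, 95-126.

[6] Cover, T.M., Ordentlich, E. (1996): Universal portfolios with side information, IEEE Trans. Inform. Theory **42**, 348-363.

[7] Cover, T.M., Thomas, J.A. (2006): Elements of Information Theory, 2nd ed., Wiley, Hoboken, NJ.

[8] Eisenbrand, F., Rothvoss, T., Russo, M., Skorupinski, R. (2026): Optimal zonotope containment via adaptive Gaussian sampling, arXiv:2605.04183.

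[9] El Housni, O., Goyal, V. (2018): Piecewise static policies for two-stage adjustable robust linear optimization, Math. Program. **169**, 649-665.

[10] Fiorini, S., Massar, S., Patra, M.K., Tiwary, H.R. (2013): Generalised probabilistic theories and conic extensions of polytopes, arXiv:1310.4125.

[11] Giannopoulos, A., Hartzoulaki, M. (2002): Random spaces generated by vertices of the cube, Discrete Comput. Geom. **28**, 255-273.

[12] Goberna, M.A., Jeyakumar, V., Li, G., Vicente-Pérez, J. (2014): Robust solutions of multiobjective linear semi-infinite programs under constraint data uncertainty, SIAM J. Optim. **24**, 1402-1419.

[13] Hopkins, S.B., Raghavendra, P., Shetty, A. (2021): Matrix discrepancy from quantum communication, arXiv:2110.10099.

[14] Kearfott, R.B. (1998): On proving existence of feasible points in equality constrained optimization problems, Math. Program. **83**, 89-100.

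[15] Khot, S., Naor, A. (2008): Linear equations modulo 2 and the $L_1$ diameter of convex bodies, SIAM J. Comput. **38**, 1448-1463.

[16] Lewis, D.R. (1978): Finite dimensional subspaces of $L_p$, Studia Math. **63**, 207-212.

[17] Litvak, A.E., Pajor, A., Rudelson, M., Tomczak-Jaegermann, N. (2005): Smallest singular value of random matrices and geometry of random polytopes, Adv. Math. **195**, 491-523.

[18] Litvak, A.E., Rudelson, M., Tomczak-Jaegermann, N. (2014): On approximation by projections of polytopes with few facets, Israel J. Math. **203**, 141-160.

[19] Naszódi, M. (2019): Approximating a convex body by a polytope using the epsilon-net theorem, Discrete Comput. Geom. **61**, 686-693.

[20] Renegar, J. (1994): Some perturbation theory for linear programming, Math. Program. **65**, 73-91.

[21] Rohn, J. (1981): Strong solvability of interval linear programming problems, Computing **26**, 79-82.

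[22] Schneider, R. (2014): Convex Bodies: The Brunn-Minkowski Theory, 2nd ed., Cambridge University Press, Cambridge.

[23] Spencer, J. (1985): Six standard deviations suffice, Trans. Amer. Math. Soc. **289**, 679-706.

[24] Tikhomirov, K.E. (2015): On the distance of polytopes with few vertices to the Euclidean ball, Discrete Comput. Geom. **53**, 173-181.

[25] Vaaler, J.D. (1979): A geometric inequality with applications to linear forms, Pacific J. Math. **83**, 543-553.
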